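# Sharp Truncation Error and Bias in Neural Generalized Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural generalized mixed-effects models (NGMMs) are fitted by integrating a Gaussian random effect over a finite window $[-M,M]$. Slavutsky, Salazar and Blei (2026) proved that the resulting error in the log-likelihood of one group is eventually at most $CM^{-1}e^{-M^2/2}$. Their constant can be exponentially large in the group size $n$. In this paper, we prove an explicit bound that holds at every radius. For canonical links, its constant is bounded in probability uniformly in $n$ and in the parameters. We then give matching upper and lower bounds on the expected error, which is governed by the Fisher information at the ends of the window. Away from the true parameter, the exponent $1/2$ can fail, and we find the exact exponent for Poisson responses. Finally, we bound the bias that truncation induces in the networks themselves, for arbitrary network classes. For Gaussian, Poisson and logistic random-intercept models, we determine the order of this bias jointly in $n$ and $M$.

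## 1 Introduction

Observations that come from the same school, clinic or subject tend to resemble one another. A mixed-effects model explains this resemblance through a latent effect shared within each group. To evaluate the likelihood, the latent effect must be integrated out. Outside a few conjugate cases this is done numerically, so the fitted model depends on an approximation.

The neural generalized mixed-effects model (NGMM) of Slavutsky, Salazar and Blei (2026) assumes that response $i$ in group $j$ follows an exponential family with

$$
\mathbb E[y_{ij}\mid x_{ij},z_j,\gamma_j]=\eta^{-1}\bigl(f_\theta(x_{ij})+g_\psi(z_j)\gamma_j\bigr),\qquad \gamma_j\sim\mathcal N(0,I_k). \tag{1}
$$

Here $\eta$ is a link function, and $f_\theta$ and $g_\psi$ are neural networks. Those authors reduce the integral over $\gamma_j$ to one dimension, restrict it to $[-M,M]$, and evaluate it with a differentiable ODE solver. Their main theorem (Theorem 3 there) concerns the log-likelihood $\Delta_M(y)$ lost by this restriction. For fixed data and parameters, there are $C$ and $M_0$ such that

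$$
0\le \Delta_M(y)\le CM^{-1}e^{-M^2/2}\qquad\text{for all }M\ge M_0. \tag{2}
$$

Assuming that these constants are uniformly bounded, they deduce a population version of (2), and convergence of the population maximizers without a rate.

This result does not yet say how to choose $M$. For binary responses, its proof gives $C=4/(\sqrt{2\pi}\,p(y))$, where $p(y)$ is the probability of the whole response vector. This is typically exponential in the group size $n$. For Gaussian and Poisson responses, $\Delta_M(y)$ is unbounded in $y$, so uniform constants do not exist.

We strengthen (2) in four ways. Write $\varepsilon_M=\mathbb P(|\mathcal N(0,1)|>M)$.

1. **Pointwise error.** We give an explicit bound for every monotone link and every $M$. For canonical links, with probability $1-q$, it gives $\Delta_M\le4\varepsilon_M/q$ at all radii with $\varepsilon_M\le q/4$, whatever the group size (Theorem 4).
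2. **Expected error.** For the standard canonical families, the expected error at the true parameter is of order $\varepsilon_M(1+J_M/M^2)$, where $J_M$ is the Fisher information of the group at $\pm M$ (Theorem 5).
3. **Other parameters.** We bound the population error without assuming uniform constants. For Poisson responses, the exact exponent is smaller than $1/2$ whenever the random-effect scale is underestimated (Theorem 6).
4. **Bias.** Up to constants, the distance from the truncated maximizers to the true networks is at most $M^2$ times the expected error, where the usual argument gives only its square root (Theorem 7). We obtain matching upper and lower bounds in three models (Theorem 8).

Earlier work is reviewed in §1.1. In §2 we set up the truncated likelihood and state two structural lemmas. The general error bounds are in §3, and §4 treats the Gaussian, Poisson and logistic models. We close with a discussion in §5. All proofs are in Appendix A.

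### 1.1 Related work

Neural networks were combined with random effects by Simchoni and Rosset (2023) and Mandel et al. (2023), among others. Hasan et al. (2026) give consistency results for the quasi-likelihood method of Mandel et al. These do not concern truncation. To our knowledge, (2) is the best earlier bound for the NGMM objective.

Most theory for approximate marginal likelihoods concerns the number of quadrature nodes. Bianconcini (2014) and Bilodeau, Stringer and Tang (2026) analyze adaptive quadrature, and Stringer and Bilodeau (2022) show that any fixed rule fails as groups grow. Our lower bounds quantify a related failure, which occurs even when the integral over the window is computed exactly.

Ogden (2017) and Griebel et al. (2019) derive properties of approximate maximizers from uniform control of the approximation. Nicosia (2026) shows that accuracy near the true parameter need not give consistency. Truncation has additional structure that lets us control global maximizers using the error at the true parameter alone.

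Several of our tools are borrowed. Theorem 4 uses monotone likelihood ratios (Karlin and Rubin, 1956) and the fact that a monotone Bayes factor is at most a reciprocal $p$-value; see Rougier (2016), and Blier-Wong and Wang (2026) for a simultaneous version. Lemma 1 relies on Prékopa (1973). Theorem 7 views the data as a contaminated sample in the sense of Huber (1964), and Proposition 3 follows the argument of Barron and Cover (1991).

## 2 The truncated NGMM

### 2.1 Approximate marginal likelihood

Consider one group of size $n$. By Lemma 1 of Slavutsky et al. (2026), its likelihood depends on the networks only through

$$
a=(f,r)\in\mathbb R^n\times[0,\infty),\qquad f_i=f_\theta(x_i),\quad r=\|g_\psi(z)\|.
$$

Given $\xi\sim\mathcal N(0,1)$, the responses have law $P_\xi$ with density

$$
p(y\mid\xi;a)=\prod_{i=1}^n p(y_i\mid f_i+r\xi),\qquad p(u\mid t)=h(u)\exp\{u\vartheta(t)-A(\vartheta(t))\}.
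$$

The exponential family is regular and nondegenerate, and $\vartheta=(A')^{-1}\circ\eta^{-1}$ is defined on $\mathbb R$. We take the link to be increasing. A decreasing link reduces to this case by changing the signs of $f$ and $\xi$.

With $\phi$ the standard Gaussian density, define

$$
p_M(y;a)=\int_{-M}^Mp(y\mid\xi;a)\phi(\xi)\,d\xi,\qquad \ell_M=\log p_M,\qquad \Delta_M=\ell-\ell_M,
$$

where $p=p_\infty$ and $\ell=\ell_\infty$. We write $\mathbb P_a$ and $\mathbb E_a$ for the joint law of $(\xi,y)$ and its expectation, and $\rho$ for the posterior density of $\xi$. By Bayes' rule,

$$
\tau_M(y):=\mathbb P_a(|\xi|>M\mid y)=1-e^{-\Delta_M(y)},\qquad \mathbb E_a\tau_M=\varepsilon_M. \tag{3}
$$

The *expected truncation error* is $D_M(a)=\mathbb E_a\Delta_M(y;a)$.

Except for Theorem 4, our results use one of two conditions.

**(LC)** The function $\vartheta$ is $C^1$ with $\vartheta'>0$, and $t\mapsto\log p(u\mid t)$ is concave for each $u$. The Fisher information $\vartheta'(t)^2A''(\vartheta(t))$ grows at most exponentially in $|t|$.

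**(SC)** The link is canonical, and $|A'''|\le\kappa A''$ on $\mathbb R$ for some $\kappa\ge0$.

Condition (SC) is the self-concordance condition of Bach (2010). It implies (LC), and it holds for Gaussian, Poisson and logistic models. Condition (LC) also covers the probit and complementary log-log links, and Gamma responses with log link.

**Lemma 1 (Shape of the truncated likelihood).** *Assume (LC), and fix $y$ and $r>0$.*

*(i) The map $M\mapsto\Delta_M$ is convex and nonincreasing.*

*(ii) If $s=\|f'-f\|_\infty<rM$ and $0<r'\le r$, then*

$$
\Delta_M(y;f',r)\le\Delta_{M-s/r}(y;f,r),\qquad \Delta_M(y;f,r')\le\Delta_{Mr'/r}(y;f,r).
$$

*(iii) The map $(f,r)\mapsto\ell_M(y;f,r)+(M^2+1)\log r$ is concave on $\mathbb R^n\times(0,\infty)$.*

The proof is in Appendix A.1. Part (ii) converts a change of parameters into a change of radius. In part (iii), the correction that makes the objective concave depends on neither the data nor the group size.

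### 2.2 Estimation

Write $\alpha=(\theta,\psi)$. Groups are drawn independently from (1) with true parameter $\alpha^*$. The law of $(n,x,z)$ is arbitrary, subject to $n\ge2$. Let $a$ and $a^*$ denote the group-level values of $\alpha$ and $\alpha^*$. We assume that, for some $B\ge1$,

$$
a^*\in\mathcal B:=[-B,B]^n\times[1/B,B]\quad\text{almost surely}.
$$

The network class $\mathcal A$ is any set containing $\alpha^*$. It need not be compact or convex, and its other members need not be bounded.

The truncated population objective, centered so that it is always well defined, is

$$
\mathcal L_M(\alpha)=\mathbb E[\ell_M(y;a)-\ell(y;a^*)]\in[-\infty,0].
$$

We write $\alpha_M$ for any maximizer over $\mathcal A$. Network weights are not identifiable, and $g_\psi$ enters only through its norm. We therefore measure error by

$$
d(\alpha)^2=\mathbb E\min\{1,\|a-a^*\|_\infty^2\}.
$$

Unless stated otherwise, $c,C,M_0,n_0$ and the constants in $\asymp$ are positive and depend only on the family, the link and $B$. In particular, they do not depend on $n$, $M$, the covariate law or $\mathcal A$.

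Let $Q_{M,a}$ be the law with density $p_M(\cdot\,;a)/(1-\varepsilon_M)$. The next lemma (see Appendix A.2 for proof) shows that no separate identifiability assumption is needed.

**Lemma 2 (Uniform identifiability).** *Assume (LC). For all $n\ge2$, $M\in[1,\infty]$, $a^*\in\mathcal B$ and $a\in\mathbb R^n\times[0,\infty)$,*

$$
\mathrm{TV}(Q_{M,a},Q_{M,a^*})\ge c\min\{1,\|a-a^*\|_\infty\}.
$$

## 3 Analysis of estimation error

When data are generated at $a^*$, we abbreviate $D_M=D_M(a^*)$. This is a function of $(n,x,z)$, and $\mathbb ED_M$ denotes its mean.

### 3.1 Statistical error

Truncation can only lower the likelihood. A maximizer of the truncated likelihood is therefore nearly as good as $\alpha^*$ for the exact likelihood, which gives the following bound (see Appendix A.3 for proof).

**Proposition 3 (Finite-sample error).** *Assume (LC), and let $\mathcal A$ be finite. If $\hat\alpha$ maximizes the truncated likelihood of $m$ groups over $\mathcal A$, then for every $M>0$,*

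$$
\mathbb E\,d(\hat\alpha)^2\le C\Bigl(\frac{\log|\mathcal A|}{m}+\mathbb ED_M\Bigr).
$$

For networks stored in finite precision, $\log|\mathcal A|$ is at most the number of stored bits. The rest of this section studies the contribution of truncation.

### 3.2 Truncation error

Fix $a$, and let $Y$ be a fresh response vector drawn from $\mathbb P_a$. For a canonical link, define

$$
\pi_+(y)=\mathbb P_a\Bigl(\sum_iY_i\ge\sum_iy_i\Bigr),\qquad \pi_-(y)=\mathbb P_a\Bigl(\sum_iY_i\le\sum_iy_i\Bigr).
$$

For other links, use the events $\{Y_i\ge y_i\text{ for all }i\}$ and $\{Y_i\le y_i\text{ for all }i\}$ instead. Set $\Gamma(y)=\frac12\{\pi_+(y)^{-1}+\pi_-(y)^{-1}\}$.

**Theorem 4 (Pointwise truncation error).** *For every increasing link and all $n$, $a$, $y$ and $M>0$,*

$$
1-e^{-\Delta_M(y)}\le\Gamma(y)\,\varepsilon_M. \tag{4}
$$

*If the link is canonical and $0<q<1$, then with $\mathbb P_a$-probability at least $1-q$,*

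$$
\Delta_M(y)\le 4\varepsilon_M/q\qquad\text{simultaneously for all }M\text{ with }\varepsilon_M\le q/4.
$$

The proof is in Appendix A.4. The constant $\Gamma(y)$ is finite whenever each $y_i$ is an atom or an interior point of the convex support. These are the responses for which the constant of Slavutsky et al. is finite. Thus (4) implies (2), with $C=2\sqrt{2/\pi}\,\Gamma(y)$ and $M_0=\sqrt{2\log(2\Gamma(y))}$.

The constant in (4) cannot be improved by more than a factor of two in general. In the logistic model with $r>0$ and $y=(1,\dots,1)$, the conditional likelihood tends to $1$ as $\xi\to\infty$ and to $0$ as $\xi\to-\infty$. Hence $\Delta_M(y)/\varepsilon_M\to1/(2\pi_+(y))=\Gamma(y)-1/2$.

The expected error behaves differently, because a rare group whose effect lies outside the window can lose a large amount of likelihood. Let $\bar\xi$ be the point of $[-M,M]$ closest to $\xi$, and put

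$$
K_M=\mathbb E\,\mathrm{KL}(P_\xi\,\|\,P_{\bar\xi}).
$$

For a canonical link, the Fisher information about $\xi$ is $J(\xi)=r^2\sum_iA''(f_i+r\xi)$. Write $J_M=\{J(M)+J(-M)\}/2$.

**Theorem 5 (Expected truncation error).**

*(a) Under (LC), for all $n$, $a$ and $0\le N<M$,*

$$
\max\{\varepsilon_M,K_M\}\le D_M(a)\le K_N+\varepsilon_N\log\frac{\varepsilon_N}{\varepsilon_N-\varepsilon_M}. \tag{5}
$$

*(b) Under (SC), for all $n$, $f$, $r\le B$ and $M\ge2$,*

$$
D_M(a)\asymp\varepsilon_M\Bigl(1+\frac{J_M}{M^2}\Bigr), \tag{6}
$$

*with constants depending only on $\kappa B$. The ratio of the two sides tends to one along any sequence on which $M\to\infty$ and $J_M/M^2$ tends to $0$ or to $\infty$.*

The proof is in Appendix A.5. Intuitively, an effect that leaves the window overshoots it by about $1/M$. Moving it back costs about $J_M/M^2$ in log-likelihood, and this happens with probability $\varepsilon_M$.

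During training, the objective is also evaluated at parameters that did not generate the data. The next theorem reduces this case to the previous one (see Appendix A.6 for proof).

**Theorem 6 (Truncation error at other parameters).** *Assume (LC) and $r,r^*>0$. Put $\bar r=\max\{r,r^*\}$ and $\lambda=r/\bar r$. If $s=\|f-f^*\|_\infty<rM$, then*

$$
\mathbb E_{a^*}\Delta_M(y;a)\le\frac{\bar r}{r^*}\,D_{\lambda M-s/\bar r}(f^*,\bar r). \tag{7}
$$

*Under (SC), for $a,a^*\in\mathcal B$ and $M\ge M_0$, this is at most $Cn\exp(-\lambda^2M^2/2+CM)$. For the Poisson model with $n$, $a$ and $a^*$ fixed, the exponent is exact:*

$$
\lim_{M\to\infty}\frac1{M^2}\log\mathbb E_{a^*}\Delta_M(y;a)=-\frac12\min\Bigl\{1,\frac{r^2}{(r^*)^2}\Bigr\}.
$$

*Remark 1.* Under (SC) and $\mathbb En<\infty$, Theorem 6 gives uniform convergence of the population objective over all networks with values in $\mathcal B$. However, the uniform rate $M^{-1}e^{-M^2/2}$, obtained by Slavutsky et al. under their boundedness assumption, does not hold for Poisson responses. By (6), it fails even at the true parameter, by a factor of order $ne^{r^*M}/M^2$.

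### 3.3 Truncation bias

A uniform error bound, combined with quadratic curvature of the objective, controls the maximizers at the square root of that error. This gives at best the exponent $M^2/4$, and Theorem 6 shows that it may give less. The following theorem recovers the exponent $M^2/2$ (see Appendix A.7 for proof).

**Theorem 7 (Bias of the truncated targets).** *Assume (LC) and $M\ge M_0$. Every $\alpha$ with $\mathcal L_M(\alpha)\ge\mathcal L_M(\alpha^*)$, and in particular every $\alpha_M$, satisfies*

$$
d(\alpha)\le C\min\Bigl\{M^2\bigl(\mathbb ED_{M-1/M}^2\bigr)^{1/2},\ (\mathbb ED_M)^{1/2}\Bigr\}.
$$

*Under (SC), it follows that $d(\alpha)\le C\varepsilon_M\{M^2+(\mathbb EJ_M^2)^{1/2}\}$, with $J_M$ evaluated at $a^*$.*

The idea is that a fraction $1-\varepsilon_M$ of the groups follows the truncated model exactly. By Lemma 1(iii), the influence of the remaining groups is controlled by their mean score at the true parameter.

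## 4 Gaussian, Poisson and logistic models

We now determine the order of the bias in three canonical models, taking unit noise variance in the Gaussian case. In this section $n$ and $r^*$ are the same for all groups, as in a balanced random-intercept design. The function $f^*$ and the covariate law remain arbitrary, subject to $|f^*|\le B$.

The table gives the orders of $J_M$ and $D_M$ from (6), and its last column defines $\beta_M$.

| Model | Order of $J_M$ | Order of $D_M/\varepsilon_M$ | $\beta_M/\varepsilon_M$ |
|---|---|---|---|
| Gaussian | $n$ | $1+n/M^2$ | $M^2+n$ |
| Poisson | $ne^{r^*M}$ | $ne^{r^*M}/M^2$ | $ne^{r^*M}$ |
| Logistic | $ne^{-r^*M}$ | $1+ne^{-r^*M}/M^2$ | $\min\{M,\log n\}^2+ne^{-r^*M}$ |

**Theorem 8 (Exact order of the bias).** *Let $M\ge M_0$ and $n\ge2$. For the logistic lower bounds, also let $n\ge n_0$.*

*(a) Taking the supremum over all classes containing $\alpha^*$ and all their maximizers,*

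$$
\sup d(\alpha_M)\asymp\min\{\beta_M,\ (\mathbb ED_M)^{1/2},\ 1\}.
$$

*(b) Suppose that $\beta_M\le M^{-2}$ and that $\mathcal A$ contains the networks $(f^*,tg^*)$ for $1\le t\le2$. Then every maximizer satisfies $d(\alpha_M)\asymp\beta_M$.*

The proof is in Appendix A.8. The condition on $\mathcal A$ in (b) holds whenever $g_\psi$ has an unconstrained linear output layer. Thus $\beta_M$ is the order of the bias for every correctly specified architecture of this kind.

*Remark 2.* As $M\to\infty$, part (a) shows that the bias vanishes uniformly over classes if and only if $\mathbb ED_M\to0$. For large groups, the critical radius is therefore

$$
\sqrt{2\log n}+o(1),\qquad \sqrt{2\log n}+r^*+o(1),\qquad \sqrt{2\log n}-r^*+o(1)
$$

in the Gaussian, Poisson and logistic models, respectively. For fixed $n$, part (b) shows that the bias crosses the level $m^{-1/2}$ at $M=(1+o(1))\sqrt{\log m}$.

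## 5 Discussion

We have determined how the truncation error of the NGMM objective depends on the group size, on the response family and on the parameter at which it is evaluated. A typical group loses log-likelihood of order at most $\varepsilon_M$, however large it is. The expected loss and the bias are driven by the few groups whose effects leave the window, and the radius must grow like $\sqrt{2\log n}$ to control them.

Our analysis covers group-level random-effects designs, which is the setting of the original theorem. It does not address the numerical error of the ODE solver. The lower bounds on the bias concern population targets in balanced designs. When the design varies within a group, the integral is multivariate and the orderings behind Theorem 4 and Lemma 1(ii) are unavailable. We leave sharp bounds for that case open.

## Appendix A. Proofs

We use three standard facts. First, integrating a jointly log-concave function over some of its variables gives a log-concave function (Prékopa, 1973). Second, if the ratio of two densities on $\mathbb R$ is nondecreasing, then the law in the numerator is stochastically larger. Third, Mills' inequalities give $u\le2\phi(u)/\varepsilon_u\le u+1/u$ for $u>0$. Integrating them yields, for $v\ge0$,

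$$
e^{-(M+1/M)v-v^2/2}\le\varepsilon_{M+v}/\varepsilon_M\le e^{-Mv-v^2/2}. \tag{8}
$$

Integration by parts also gives

$$
\mathbb E[\xi^2;|\xi|>M]=\varepsilon_M+2M\phi(M)\le(M^2+2)\varepsilon_M. \tag{9}
$$

We write $\langle\cdot\rangle_M$ for expectation under the posterior conditioned on $|\xi|\le M$.

### A.1 Proof of Lemma 1

(i) The function $(\xi,M)\mapsto\mathbf 1\{|\xi|\le M\}p(y\mid\xi)\phi(\xi)$ is log-concave. By Prékopa's theorem, $\ell_M$ is concave in $M$. It is also nondecreasing.

(ii) Put $l_i(t)=\log p(y_i\mid t)$. The posterior of $t=r\xi$ has logarithmic derivative

$$
S_f(t)=\sum_il_i'(f_i+t)-t/r^2.
$$

Each $l_i'$ is nonincreasing, so $S_f(t+s)\le S_{f'}(t)\le S_f(t-s)$. If $T$ and $T'$ have the posteriors corresponding to $f$ and $f'$, then $T'$ lies stochastically between $T-s$ and $T+s$. Hence $\mathbb P(|T'|>rM)\le\mathbb P(|T|>rM-s)$, and (3) gives the first inequality.

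Replacing $r$ by $r'\le r$ multiplies the posterior density of $t$ by a nonincreasing function of $|t|$. This cannot increase the probability of $\{|t|>r'M\}$, which gives the second inequality.

(iii) Substituting $t=r\xi$,

$$
r^{M^2+1}p_M(y;f,r)=\frac1{\sqrt{2\pi}}\int\mathbf 1\{|t|\le rM\}\exp\Bigl\{\sum_il_i(f_i+t)-V(t,r)\Bigr\}dt,
$$

where $V(t,r)=t^2/(2r^2)-M^2\log r$. The Hessian of $V$ is

$$
\begin{pmatrix}r^{-2}&-2tr^{-3}\\-2tr^{-3}&3t^2r^{-4}+M^2r^{-2}\end{pmatrix},
$$

with determinant $(M^2r^2-t^2)/r^6$. Thus $V$ is convex on the convex set $\{|t|\le rM,\ r>0\}$. The integrand is therefore log-concave in $(t,f,r)$, and Prékopa's theorem applies. ∎

### A.2 Proof of Lemma 2

Marginalization cannot increase total variation. Keeping two responses, one of which maximizes $|f_i-f_i^*|$, we may assume $n=2$.

Choose $u_0$ such that $G(t)=\mathbb P(y_1>u_0\mid t)$ lies in $(0,1)$. Then

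$$
G'(t)=\vartheta'(t)\,\mathrm{Cov}\bigl(y_1,\mathbf 1\{y_1>u_0\}\mid t\bigr)
$$

is positive and continuous. In this proof, $\xi$ is a standard Gaussian conditioned on $[-M,M]$. Write $G_i=G(f_i+r\xi)$ and $G_i'=G'(f_i+r\xi)$, and define

$$
\Psi_M(a)=(\mathbb EG_1,\ \mathbb EG_2,\ \mathbb EG_1G_2).
$$

The coordinates of $\Psi_M(a)$ are probabilities of fixed events under $Q_{M,a}$. It therefore suffices to bound $\|\Psi_M(a)-\Psi_M(a^*)\|_\infty$ from below.

The derivative of $\Psi_M$ is jointly continuous in $(a,M)$ for $r>0$ and $M\in[1,\infty]$. Indeed, $\int G'\le1$, so the region $|\xi|>R$ contributes at most $Cr^{-1}\sup_{|\xi|>R}(1+|\xi|)\phi(\xi)$ to each differentiated integral.

Fix attainable values of $\mathbb EG_1$ and $\mathbb EG_2$. By strict monotonicity, they determine $f_1$ and $f_2$ as continuous functions of $r\ge0$. For $r>0$ we have $df_i/dr=-c_i$, where $c_i=\mathbb E[\xi G_i']/\mathbb EG_i'$. Since $\mathbb E[G_i'(\xi-c_i)]=0$, along this curve

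$$
\frac{d}{dr}\mathbb EG_1G_2=\mathbb E\bigl[G_1'\cdot(\xi-c_1)\{G_2-G(f_2+rc_1)\}\bigr]+\mathbb E\bigl[G_2'\cdot(\xi-c_2)\{G_1-G(f_1+rc_2)\}\bigr].
$$

Both integrands are positive almost everywhere. Hence $\Psi_M$ is injective on $\mathbb R^2\times[0,\infty)$. For $r>0$, its Jacobian determinant is the displayed derivative times $\mathbb EG_1'\,\mathbb EG_2'$, and so is positive.

Apply the inverse function theorem uniformly over the compact set $\mathcal B\times[1,\infty]$. It gives $\delta_0,c>0$ with two properties. On the ball of radius $\delta_0$ around $a^*$,

$$
\|\Psi_M(a)-\Psi_M(a^*)\|_\infty\ge c\|a-a^*\|_\infty.
$$

Moreover, the image of this ball contains the ball of radius $c\delta_0$ around $\Psi_M(a^*)$. By injectivity, every $a$ outside the first ball is mapped outside the second. ∎

### A.3 Proof of Proposition 3

Let $H^2(\alpha)=1-\mathbb E\sqrt{p(y;a)/p(y;a^*)}$. For any two laws, one minus the Hellinger affinity is at least $\mathrm{TV}^2/2$. Lemma 2 with $M=\infty$ thus gives $H^2(\alpha)\ge c\,d(\alpha)^2$. Define

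$$
Z_\alpha=\frac12\sum_{j=1}^m\{\ell(y_j;a_j)-\ell(y_j;a_j^*)\}+mH^2(\alpha).
$$

Then $\mathbb Ee^{Z_\alpha}=(1-H^2)^me^{mH^2}\le1$. Jensen's inequality gives

$$
\mathbb EZ_{\hat\alpha}\le\log\sum_\alpha\mathbb Ee^{Z_\alpha}\le\log|\mathcal A|.
$$

Since $\ell\ge\ell_M$ and $\hat\alpha$ maximizes the truncated likelihood,

$$
Z_{\hat\alpha}\ge mH^2(\hat\alpha)-\frac12\sum_j\Delta_M(y_j;a_j^*).
$$

Taking expectations proves the claim. ∎

### A.4 Proof of Theorem 4

Let $\tau^+(y)=\mathbb P_a(\xi>M\mid y)$ and $\tau^-(y)=\mathbb P_a(\xi<-M\mid y)$. For any two response vectors,

$$
\frac{\rho(\xi\mid y')}{\rho(\xi\mid y)}\propto\exp\Bigl\{\sum_i(y_i'-y_i)\vartheta(f_i+r\xi)\Bigr\}.
$$

If $y'$ belongs to the event defining $\pi_+(y)$, this ratio is nondecreasing in $\xi$, and so $\tau^+(y')\ge\tau^+(y)$. Therefore

$$
\varepsilon_M/2=\mathbb E_a\tau^+(Y)\ge\pi_+(y)\tau^+(y).
$$

The same argument applies to $\tau^-$. Adding the two bounds proves (4).

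For a canonical link, $\pi_\pm$ are one-sided $p$-values of a real statistic, so $\mathbb P_a(\pi_\pm\le q/2)\le q/2$. Thus $\Gamma\le2/q$ with probability at least $1-q$. This event does not depend on $M$. On it, $\varepsilon_M\le q/4$ implies $\tau_M\le1/2$, and hence

$$
\Delta_M=-\log(1-\tau_M)\le2\tau_M\le4\varepsilon_M/q.\qquad∎
$$

### A.5 Proof of Theorem 5

**Lower bound in (a).** Since $\Delta_M\ge\tau_M$, (3) gives $D_M\ge\varepsilon_M$.

Let $F$ be the posterior distribution function. It is log-concave by Prékopa's theorem, so $\rho/F$ is nonincreasing. Consequently,

$$
\int_M^\infty\rho(\xi)\log\frac{\rho(\xi)}{\rho(M)}\,d\xi\le\int_{F(M)}^1\log\frac{u}{F(M)}\,du=-\log(1-\tau^+)-\tau^+.
$$

The left tail satisfies the analogous bound with $\tau^-$. Since $(1-\tau^+)(1-\tau^-)\ge1-\tau_M$, the two bounds sum to at most $\Delta_M-\tau_M$. Next,

$$
\log\frac{p(y\mid\xi)}{p(y\mid\bar\xi)}=\log\frac{\rho(\xi)}{\rho(\bar\xi)}+\frac12(\xi^2-M^2)_+.
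$$

The left side has expectation $K_M$ and an integrable negative part, so we may condition on $y$ first. This gives

$$
K_M\le D_M-\varepsilon_M+\tfrac12\mathbb E(\xi^2-M^2)_+.
$$

By Mills' inequality, the last term equals $\int_M^\infty u\varepsilon_u\,du\le\int_M^\infty2\phi(u)\,du=\varepsilon_M$. Hence $K_M\le D_M$.

**Upper bound in (a).** Let $W$ be a standard Gaussian conditioned on $(N,M]$, independent of $(\xi,y)$. Set $\xi'=\xi$ if $|\xi|\le M$, and $\xi'=\mathrm{sign}(\xi)W$ otherwise. The density $\nu$ of $\xi'$ equals $\phi$ on $[-N,N]$, and equals $\phi\,\varepsilon_N/(\varepsilon_N-\varepsilon_M)$ on $\{N<|u|\le M\}$.

Let $k(d\xi\mid u)$ be the law of $\xi$ given $\xi'=u$. Consider the measures on $(u,\xi,y)$ given by

$$
\nu(u)\,du\;k(d\xi\mid u)\,P_\xi(dy)\qquad\text{and}\qquad\mathbf 1\{|u|\le M\}\phi(u)\,du\;k(d\xi\mid u)\,P_u(dy).
$$

Their $y$-marginals have densities $p$ and $p_M$. By the log-sum inequality,

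$$
D_M\le\mathbb E\log\frac{\nu(\xi')}{\phi(\xi')}+\mathbb E\,\mathrm{KL}(P_\xi\,\|\,P_{\xi'}).
$$

The first term equals $\varepsilon_N\log\{\varepsilon_N/(\varepsilon_N-\varepsilon_M)\}$. If $\xi'\ne\xi$, then $\xi'$ lies between $\xi$ and $\mathrm{sign}(\xi)N$. In a one-parameter exponential family, the divergence increases as its second parameter moves away from the first. Applying this to each response bounds the second term by $K_N$.

**Part (b).** For a canonical link and $\xi>M$, Taylor's formula gives $\mathrm{KL}(P_\xi\|P_M)=\int_M^\xi(u-M)J(u)\,du$. Combining the two tails and using Fubini's theorem,

$$
K_M=\int_0^\infty vJ_{M+v}\,\varepsilon_{M+v}\,dv.
$$

By (SC), $e^{-\kappa Bv}J_M\le J_{M+v}\le e^{\kappa Bv}J_M$. Use (8) and substitute $w=Mv$. Then $K_M$ equals $\varepsilon_MJ_M/M^2$ times a factor that lies between

$$
\int_0^\infty we^{-w-w/M^2-w^2/(2M^2)-\kappa Bw/M}\,dw\quad\text{and}\quad\int_0^\infty we^{-w-w^2/(2M^2)+\kappa Bw/M}\,dw.
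$$

For $M\ge1$, the first integral is bounded away from zero. Both integrands are at most $e^{\kappa^2B^2/2}we^{-w}$, so both integrals are bounded and tend to one as $M\to\infty$.

Take $N=M-1/M$ in (5). For $M\ge2$, (8) gives $e^{3/4}\le\varepsilon_N/\varepsilon_M\le e^{3/2}$, and (SC) gives $J_N\asymp J_M$. This proves (6).

For the limits, take $N=M-b/M$ with $b>0$ fixed. Then $\varepsilon_N/\varepsilon_M\to e^b$, and (5) gives

$$
\max\{\varepsilon_M,K_M\}\le D_M\le(1+o(1))\,e^b\bigl\{K_M-\varepsilon_M\log(1-e^{-b})\bigr\}.
$$

If $J_M/M^2\to\infty$, divide by $K_M$, pass to the limit, and let $b\downarrow0$. If $J_M/M^2\to0$, divide by $\varepsilon_M$, pass to the limit, and let $b\to\infty$. ∎

### A.6 Proof of Theorem 6

Lemma 1(ii) gives

$$
\Delta_M(y;f,r)\le\Delta_{M-s/r}(y;f^*,r)\le\Delta_{\lambda M-s/\bar r}(y;f^*,\bar r).
$$

The $\mathcal N(0,(r^*)^2)$ density is at most $\bar r/r^*$ times the $\mathcal N(0,\bar r^2)$ density. Hence $p(y;f^*,r^*)\le(\bar r/r^*)\,p(y;f^*,\bar r)$, and (7) follows.

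For $a,a^*\in\mathcal B$, we have $\lambda\ge B^{-2}$, and the radius $N$ in (7) lies in $[\lambda M-2B^2,M]$. Under (SC), $J_N\le Cne^{\kappa BM}$. The second claim now follows from (6).

It remains to prove the Poisson lower bound. In the rest of this proof, constants may depend on $n$, $a$ and $a^*$, and $M$ is large. We have $p(0\mid\xi;a)\ge1/2$ for $\xi<-M$, so $\Delta_M(0;a)\ge\tau_M(0)\ge\varepsilon_M/4$. Since $y=0$ has positive probability, this settles the case $r\ge r^*$.

For $r<r^*$, let $S=\sum_iy_i$ and $T=\sum_ie^{f_i+r(M+1)}+(M+1)/r$. The posterior under $a$ has logarithmic derivative

$$
r\Bigl(S-\sum_ie^{f_i+r\xi}\Bigr)-\xi.
$$

If $S\ge T$, the posterior density is therefore nondecreasing on $(-\infty,M+1]$. Then $\tau_M\ge\rho(M)$ and $1-\tau_M\le2M\rho(M)$, so $\Delta_M\ge\tau_M\ge1/(2M+1)$.

Under $a^*$, given any $\xi\ge rM/r^*+C$, the variable $S$ is Poisson with mean at least $2T$. By Chebyshev's inequality, $S\ge T$ with conditional probability at least $1/2$. Thus

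$$
\mathbb E_{a^*}\Delta_M(y;a)\ge\frac{\varepsilon_{rM/r^*+C}}{4(2M+1)},
$$

which has the required exponent. ∎

### A.7 Proof of Theorem 7

We may assume $\mathbb ED_M<\infty$. Fix $(n,x,z)$, and put

$$
\Lambda(a)=\mathbb E_{a^*}[\ell_M(y;a)-\ell_M(y;a^*)],\qquad \delta=\min\{1,\|a-a^*\|_\infty\}.
$$

Then $\mathcal L_M(\alpha)-\mathcal L_M(\alpha^*)=\mathbb E\Lambda(a)$ and $d(\alpha)^2=\mathbb E\delta^2$.

**A global bound.** Since $\ell_M\le\ell$, Pinsker's inequality and Lemma 2 give

$$
\Lambda(a)\le D_M-\mathrm{KL}(Q_{\infty,a^*}\|Q_{\infty,a})\le D_M-c\delta^2. \tag{10}
$$

Averaging proves $d(\alpha)^2\le C\,\mathbb ED_M$. For the other bound, we may assume $D_{M-1/M}<\infty$.

**The mean score.** Each $t\mapsto p(y_i\mid t)$ is log-concave, so its supremum and total variation on $[-R,R]$ grow at most exponentially in $R$. This justifies differentiating $p(y;a)$ under the integral when $r>0$.

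Apply Lemma 1(ii) with $f'=f+s\,\mathrm{sign}(\nabla_f\Delta_M)$, and let $s\downarrow0$. This gives

$$
\|\nabla_f\Delta_M\|_1\le|\partial_M\Delta_M|/r.
$$

Differentiating $p_M=\int_{-rM}^{rM}\prod_ip(y_i\mid f_i+t)\,\phi(t/r)\,dt/r$, and likewise $p$, gives

$$
r\,\partial_r\Delta_M=\langle\xi^2\rangle_\infty-\langle\xi^2\rangle_M+M\,\partial_M\Delta_M.
$$

The difference of second moments lies between $0$ and $\langle\xi^2\mathbf 1\{|\xi|>M\}\rangle_\infty$, so its mean is bounded by (9). By Lemma 1(i), $|\partial_M\Delta_M|\le M\Delta_{M-1/M}$. Using $\varepsilon_M\le D_M\le D_{M-1/M}$, we obtain

$$
\mathbb E_{a^*}\|\nabla_a\Delta_M(y;a^*)\|_1\le CM^2D_{M-1/M}.
$$

The exact score $\nabla_a\ell(y;a^*)$ is the conditional mean of $\nabla_a\log p(y\mid\xi;a^*)$ given $y$. By the growth condition in (LC), it is integrable with mean zero. For the same reason, $U=\nabla_a\ell_M(y;a^*)$ has mean zero under $Q_{M,a^*}$, the law of $y$ given $|\xi|\le M$. Since $U=\nabla_a\ell-\nabla_a\Delta_M$,

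$$
\sigma_M:=\varepsilon_M\bigl\|\mathbb E_{a^*}[U\mid|\xi|>M]\bigr\|_1=\|\mathbb E_{a^*}U\|_1\le CM^2D_{M-1/M}. \tag{11}
$$

**A local bound.** Splitting according to whether $|\xi|\le M$,

$$
\Lambda(a)=-(1-\varepsilon_M)\,\mathrm{KL}(Q_{M,a^*}\|Q_{M,a})+\varepsilon_M\,\mathbb E_{a^*}\bigl[\ell_M(y;a)-\ell_M(y;a^*)\bigm||\xi|>M\bigr].
$$

Suppose that $\delta\le1/(2B)$, and let $u=r/r^*-1$, so that $|u|\le B\delta\le1/2$. The tangent-plane inequality for the concave function in Lemma 1(iii) gives

$$
\ell_M(y;a)-\ell_M(y;a^*)\le U\cdot(a-a^*)+(M^2+1)\{u-\log(1+u)\}.
$$

Here $u-\log(1+u)\le u^2$. Pinsker's inequality and Lemma 2 now yield

$$
\Lambda(a)\le-c\delta^2+\sigma_M\delta+B^2(M^2+1)\varepsilon_M\delta^2.
$$

For $M\ge M_0$, the last term is absorbed by the first. If instead $\delta>1/(2B)$, use (10) and $D_M\le2BD_M\delta$. In both cases,

$$
\Lambda(a)\le C(\sigma_M+D_M)\,\delta-c\delta^2. \tag{12}
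$$

Average (12), and apply (11) and the Cauchy–Schwarz inequality. This gives

$$
0\le CM^2(\mathbb ED_{M-1/M}^2)^{1/2}\,d(\alpha)-c\,d(\alpha)^2,
$$

as required. Under (SC), (6) and (8) give $D_{M-1/M}\asymp\varepsilon_M(1+J_M/M^2)$ for $M\ge3$, which proves the last statement. ∎

### A.8 Proof of Theorem 8

Write $r=r^*$, $f=f^*$ and $\beta=\beta_M$. By (6), for all covariate values,

$$
D_M\asymp\mathbb ED_M,\qquad \beta\le CM^2D_M. \tag{13}
$$

**Upper bounds.** We claim that

$$
\sigma_M+D_M\le C\beta. \tag{14}
$$

Together with (10), (12) and $d\le1$, this gives the upper bounds in (a) and (b).

By (6) and (11), $\sigma_M+D_M\le C\varepsilon_M(M^2+J_M)$. This proves (14) except in the logistic model with $\log n\le rM/4$. In that case $D_M\le C\varepsilon_M$, so it suffices to show that

$$
\mathbb E_{a^*}\bigl[\|U\|_1\bigm||\xi|>M\bigr]\le C\log^2n.
$$

Put $G_i(\xi)=1/(1+e^{-f_i-r\xi})$. Differentiating under the integral,

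$$
\|U\|_1\le\Bigl\langle(1+|\xi|)\sum_i|y_i-G_i(\xi)|\Bigr\rangle_M\le n(1+M).
$$

Given $|\xi|>M$, the vector $y$ is nonconstant with probability at most $ne^{B-rM}$. Such vectors contribute at most $n^2(1+M)e^{B-rM}\le C$.

For $y=(1,\dots,1)$, let $L=\prod_iG_i$, so that $L'=rL\sum_i(1-G_i)$. We have $L\ge1/2$ on $[w_0,\infty)$, where $w_0=(B+\log2n)/r$. For large $M$, $w_0+1\le M/2$, and so

$$
p(y)\ge\phi(w_0+1)/2\ge2\varepsilon_M.
$$

In particular $p_M(y)\ge p(y)/2$. Integrating by parts,

$$
\|U\|_1\le\frac{2}{r\,p(y)}\int_{\mathbb R}(1+|\xi|)L'\phi\,d\xi\le\frac4r\langle1+\xi^2\rangle_\infty.
$$

By Jensen's inequality and $L\le1$,

$$
\langle\xi^2\rangle_\infty\le4\log\langle e^{\xi^2/4}\rangle_\infty\le4\log\{\sqrt2/p(y)\}\le C\log^2n.
$$

The case $y=0$ is symmetric. This proves (14).

**The gain from inflating the scale.** For $0<v\le1$, define

$$
a_v=(f,(1+v)r),\qquad M'=(1+v)M,\qquad \omega=1-(1+v)^{-2}.
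$$

Then $3v/4\le\omega\le2v$. A change of variables and Jensen's inequality give

$$
\ell_M(y;a_v)=\ell_{M'}(y;a^*)+\log\langle e^{\omega\xi^2/2}\rangle_{M'}-\log(1+v)\ge\ell_{M'}(y;a^*)+\frac\omega2\langle\xi^2\rangle_{M'}-\log(1+v),
$$

where the posterior is taken at $a^*$. Let $\zeta=\mathbb E_{a^*}[\langle\xi^2\rangle_{M'}\mid|\xi|>M']$. Writing $1=(1-\tau_{M'})+\tau_{M'}$ and using the identity in (9),

$$
\mathbb E_{a^*}\langle\xi^2\rangle_{M'}=1-\varepsilon_{M'}-2M'\phi(M')+\varepsilon_{M'}\zeta.
$$

We also have

$$
\log(1+v)-\omega/2\le v^2,\qquad \omega M'\phi(M')\le2vM\phi(M')\le\varepsilon_M-\varepsilon_{M'}.
$$

With $R_M=D_M-\varepsilon_M$, these relations combine to give

$$
\Lambda(a_v)\ge R_M-R_{M'}+\frac\omega2\varepsilon_{M'}(\zeta-1)-v^2. \tag{15}
$$

By (3), $R_M=\mathbb E_{a^*}[\Delta_M-1+e^{-\Delta_M}]$. The function $u\mapsto u-1+e^{-u}$ is convex and increasing on $[0,\infty)$. Lemma 1(i) therefore shows that $R_M$ is convex and nonincreasing in $M$.

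Now set $v=c_1\min\{\beta,(\mathbb ED_M)^{1/2},1\}$ with $0<c_1\le1$. We show that, for all covariate values and with $c$ independent of $c_1$,

$$
\Lambda(a_v)\ge c\min\{\mathbb ED_M,\ \beta v\}-v^2. \tag{16}
$$

*Case 1: $D_M\ge2\varepsilon_M$.* Here $R_M\ge D_M/2$. By (6), (8) and (SC),

$$
D_{M+b/M}\le Ce^{-b+\kappa Bb/M}D_M\le D_M/4
$$

for a sufficiently large constant $b$ and $M\ge M_0$. Hence $R_{M+b/M}\le R_M/2$. Convexity and monotonicity give

$$
R_M-R_{M'}\ge\tfrac14D_M\min\{1,vM^2/b\}.
$$

By (8), the middle term in (15) is at least

$$
-v\varepsilon_Me^{-vM^2}\ge-M^{-2}D_M\min\{1,vM^2\},
$$

and is absorbed for large $M$. Now (13) gives (16).

*Case 2: $D_M<2\varepsilon_M$.* By (6), $J_M\le CM^2$, which excludes the Poisson model for large $M$. Also $v\le\beta\le CM^2\varepsilon_M\le M^{-2}$, so $\varepsilon_{M'}\asymp\varepsilon_M$. Define

$$
w=\frac{M}{1+B^2}\quad\text{(Gaussian)},\qquad w=\min\Bigl\{\frac M2,\frac{\log n}{2r}\Bigr\}\quad\text{(logistic)}.
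$$

In both models $\beta\le C\varepsilon_Mw^2$. For the logistic model, this uses the fact that $ne^{-rM}>1$ forces $w=M/2$. By enlarging $M_0$ and $n_0$, we may assume $w^2\ge72$.

We claim that, given any $\xi>M'$, the posterior mode is at least $w$ with probability at least $1/2$. In the Gaussian model, the mode is $r\sum_i(y_i-f_i)/(1+nr^2)$. Its conditional law is symmetric about $nr^2\xi/(1+nr^2)\ge w$.

In the logistic model, Markov's inequality gives $n-\sum_iy_i\le2ne^{B-rM}$ with probability at least $1/2$. On this event, for $M\ge M_0$ and $n\ge n_0$,

$$
(\log\rho)'(w)\ge rn\Bigl(\tfrac12e^{-B-rw}-2e^{B-rM}\Bigr)-w\ge\frac r4e^{-B}\sqrt n-\frac{\log n}{2r}>0.
$$

This proves the claim.

If the mode is at least $w$, then $[-w/3,w/3]$ has no more posterior mass than $[w/3,w]$. Both intervals lie in $[-M',M']$, so $\langle\xi^2\rangle_{M'}\ge w^2/18$. The same argument applies when $\xi<-M'$. Thus $\zeta\ge w^2/36$, and $\zeta-1\ge w^2/72$. Since $R_M\ge R_{M'}$, (15) gives $\Lambda(a_v)\ge c\beta v-v^2$, and (16) follows.

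**Lower bounds.** By construction, $v^2\le c_1\min\{\mathbb ED_M,\beta v\}$. Choose $c_1\le c/2$, with $c$ from (16), and let $\alpha_v$ represent $(f^*,(1+v)g^*)$. Averaging (16),

$$
\mathcal L_M(\alpha_v)-\mathcal L_M(\alpha^*)\ge v^2>0.
$$

The class $\{\alpha^*,\alpha_v\}$ therefore has the unique maximizer $\alpha_v$, and $d(\alpha_v)=\min\{1,vr\}\ge v/B$. This proves (a).

For (b), the assumption $\beta\le M^{-2}$ and (13) give $\beta^2\le C\,\mathbb ED_M$, so $v\asymp\beta$. Since $\alpha_v\in\mathcal A$, (12) and (14) show that every maximizer satisfies

$$
c\beta^2\le\mathcal L_M(\alpha_M)-\mathcal L_M(\alpha^*)\le C\beta\,d(\alpha_M).
$$

Hence $d(\alpha_M)\ge c\beta$. ∎
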